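# On One-Way Rank Restrictions, Never-Takers, and the Computational Limits of Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the bounds of Han and Xu (2025) on distributional treatment effects can be tightened. Those bounds replace rank similarity by a one-way preservation of stochastic dominance and are computed by linear programming. We show that they can cover almost the whole unit interval when the counterfactual distribution function is point identified at the value of interest. Yet, unless P = NP, no polynomial-time method achieves a worst-case error below 1/2 by a fixed margin, even on point-identified inputs. The result needs no covariates. It holds with a binary instrument when defiers are allowed, with three instrument values under monotone selection, and with six under monotone selection and Han and Xu's primitive dependence assumption. In the first two cases it extends to random samples. On classes where minimum distance estimation converges at nearly the parametric rate, polynomial-time estimators and honest confidence intervals are in the worst case no better than ones that ignore the data, unless NP ⊆ BPP.

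## 1 Introduction

This paper studies the price of sharpness when rank similarity is relaxed in one direction. We first show that never-takers, who are absent from the treated population, can be highly informative about its counterfactual outcomes. We then show that extracting this information is as hard as Boolean satisfiability. Finally, we prove that the construction is stable under sampling error, which yields lower bounds for estimation and inference.

Rank similarity (RS) is a standard route to quantile treatment effects under endogeneity; see Chernozhukov and Hansen (2005), Vuong and Xu (2017) and Marx (2020). With monotone selection and a support condition, it identifies counterfactual distributions by matching complier quantiles. Han and Xu (2025), henceforth HX, relate RS to a two-way preservation of stochastic dominance and keep only one direction, their Condition $S_1$. They then bound the distribution function of the untreated outcome among the treated by a semi-infinite linear program (SILP). They do not claim that these bounds are sharp. It is natural to look for a larger program that is.

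Our main result is an obstacle to any such program. Fix rational numbers $0<\beta_1<\dots<\beta_r<1$. From Boolean formulas $\Psi_1,\dots,\Psi_r$ we construct, in polynomial time, a distribution of the observables with piecewise constant densities. Its identified set is exactly
$$\{\theta_k:\Psi_k\text{ is satisfiable}\},$$
where $\theta_k$ is as close to $\beta_k$ as desired. The SILP interval contains every $\theta_k$. Thus the identified set can have any finite number of components, and a nearly trivial SILP interval can conceal point identification. Moreover, unless P = NP, every valid polynomial-time bound is nearly trivial on some point-identified inputs. In the HX model, which allows defiers, two instrument values suffice, and this is the smallest possible number. Three suffice under monotone selection. Six suffice if one also imposes the dependence assumption that HX use to motivate Condition $S_1$.

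In the first two cases, the counterfactual in our point-identified examples is Lipschitz in the distribution of the data, with a constant polynomial in the size of the formulas. A sample of polynomial size therefore reveals it. This leads to classes on which the minimax error is $O(n^{\gamma-1/2})$, for any fixed $\gamma\in(0,1/2)$, while polynomial-time estimators cannot improve on the constant guess $1/2$ unless NP ⊆ BPP.

Sharp instrumental variable (IV) bounds are often available in closed form or by linear programming (Balke and Pearl, 1997; Mogstad, Santos and Torgovitsky, 2018; Kitagawa, 2021). The closest lower bounds that we know are of two kinds. Boushehrian et al. (2026) show that closed-form sharp bounds in the discrete IV model need exponentially many terms in the number of outcome values. This concerns formulas rather than algorithms, since with binary treatment and instrument the underlying linear program has polynomial size. Zaffalon, Antonucci and Cabañas (2020) prove NP-hardness of causal bounds in graphs with a growing number of variables. Here there are three observed variables, two of them binary, and only the resolution of the outcome histogram grows.

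Several of our tools are borrowed. Choosing uncertain points to control a convex hull is a theme of computational geometry (Löffler and van Kreveld, 2010; Dobbins, Holmsen and Miltzow, 2018), although we use no theorem from that literature. We start from the monotone form of satisfiability (Gold, 1978), and we handle the promise of point identification with the self-reduction of Even, Selman and Yacobi (1984). Computational lower bounds for statistical procedures appear in Berthet and Rigollet (2013) and, under worst-case assumptions, in Zhang, Wainwright and Jordan (2014). The new step is to store a truth assignment in the never-takers' unobserved distribution function and to check it with a single binary instrument.

These are worst-case results, and the densities we construct oscillate many times. They leave open whether sharp bounds are tractable under further shape restrictions, or with a binary instrument under monotone selection.

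Section 2 sets out the model and explains the role of never-takers. Section 3 gives the hardness result and its construction. Section 4 treats estimation and inference. Appendix A contains the proofs.

## 2 The Model and Its Identified Set

### 2.1 Framework

The potential outcomes $Y_0$ and $Y_1$ are continuously distributed on $[0,1]$. The instrument $Z$ takes each of the values $z_1,\dots,z_L$ with positive probability. Treatment is $D=h(Z,\eta)\in\{0,1\}$ for an unobserved type $\eta$, and we write $D_\ell=h(z_\ell,\eta)$. We observe $(Y,D,Z)$ with $Y=Y_D$. There are no covariates. A *structure* $S$ consists of $h$ and the law of $(Y_0,Y_1,\eta,Z)$, and $P_S$ is the law of the observables that it generates.

**Assumption Z.** $Z\perp(Y_d,\eta)$ for $d=0,1$, and $E(D|Z)\ne E(D)$ almost surely.

**Condition $S_1$.** For every bounded measurable $w$ and every $c\ge0$,
$$\sup_y E[w(\eta)\mathbf 1(Y_1\le y)]\le c\quad\Longrightarrow\quad \sup_y E[w(\eta)\mathbf 1(Y_0\le y)]\le c .$$

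This is the HX condition with signed mixtures written as $dG=w\,dF_\eta$, the form in which they apply it. The structures we construct have finitely many types, so they satisfy it for all signed mixtures. We also consider two further restrictions.

**Assumption M.** $D_1\le\dots\le D_L$ almost surely.

**Assumption I.** $Y_0\perp\eta\mid Y_1$, and $\Pr(Y_0\le y|Y_1=t)$ is nonincreasing in $t$ for each $y$.

Assumption M is the monotone selection of Imbens and Angrist (1994). Assumption I is the primitive condition of HX, stated for outcomes instead of ranks. It implies Condition $S_1$ by their Lemma 2.2.

The parameter of interest is $\theta_S(y)=\Pr(Y_0\le y|D=1)$. As a function of $y$, it determines the quantile and average treatment effects on the treated. For a class $\mathcal S$ of structures, the identified set is
$$\Theta(y;P)=\{\theta_S(y):S\in\mathcal S,\ P_S=P\}.$$

### 2.2 Mixture Representation and the SILP Bounds

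A standard separation argument extends the duality in Lemma 3.1 of HX to all weights.

**Lemma 2.1.** *Condition $S_1$ holds if and only if, for each $y$, there is a probability measure $\lambda_y$ on $[0,1]$ such that*
$$E[w(\eta)\mathbf 1(Y_0\le y)]=\int E[w(\eta)\mathbf 1(Y_1\le t)]\,d\lambda_y(t)\quad\text{for all bounded measurable }w.\tag{2.1}$$
*Under Assumption Z it then follows that*
$$\theta_S(y)=\int F_{Y|D}(t|1)\,d\lambda_y(t).\tag{2.2}$$

*Proof.* See Appendix A.1. ∎

Let $\Delta_d(y)\in\mathbb R^{L-1}$ have entries $\Pr(Y\le y,D=d|z_\ell)-\Pr(Y\le y,D=d|z_L)$. The HX upper bound is
$$F^{UB}(y)=\inf\big\{\gamma_0-\gamma_1'\Delta_0(y):\ F_{Y|D}(t|1)\le\gamma_0+\gamma_1'\Delta_1(t)\ \text{for all }t\big\}.$$
The lower bound $F^{LB}(y)$ reverses the inequality and takes the supremum. Integrating the constraint shows that, for any probability measure $\lambda$,
$$\int\Delta_1\,d\lambda=-\Delta_0(y)\quad\Longrightarrow\quad F^{LB}(y)\le\int F_{Y|D}(t|1)\,d\lambda(t)\le F^{UB}(y).\tag{2.3}$$

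The SILP restricts $\lambda_y$ through the weights $D_\ell-D_L$, for which both functions in (2.1) are observed. It omits the weight $1-D_L$. For that weight the left side of (2.1) is observed, while the integrand is an unknown nondecreasing function. The omitted restriction is therefore bilinear, and it links different values of $y$.

### 2.3 An Illustrative Example

**Example 1.** Let $L=2$ with monotone selection, and generate the data with $Y_0=Y_1$. Outcomes are uniform on $[0,1]$ for compliers, on $[\frac12,\frac12+\delta]$ for never-takers, and on $[\frac12+\delta,\frac12+2\delta]$ for always-takers, where $0<\delta<1/4$.

The compliers tell us only that $\lambda_y$ has mean $y$. At $y=\frac12$, the SILP therefore allows the always-takers' counterfactual probability to be anything from $0$ to $1/(1+4\delta)$.

Now take any compatible structure, and let $N(t)=\Pr(Y_1\le t|D_2=0)$. The measure $\lambda_{1/2+\delta}$ has mean $\frac12+\delta$ and integrates $N$ to one, so $N(\frac12+\delta)=1$. The measure $\lambda_{1/2}$ integrates $N$ to zero, so it has no mass above $\frac12+\delta$. The always-takers' counterfactual probability is thus point identified and equals zero.

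In this example $N$ can be located by inspection. The next section shows that locating it is hard in general.

## 3 The Complexity of Calculating Sharp Bounds

### 3.1 Identified Sets and Hardness

We consider three models, all with Assumption Z:

- **Case (i):** $L=2$ and Condition $S_1$.
- **Case (ii):** $L=3$, Condition $S_1$ and Assumption M.
- **Case (iii):** $L=6$, Assumption I and Assumption M.

Call $P$ a *histogram* if each function $P(Y\le\cdot,D=d,Z=z)$ is continuous and piecewise linear with finitely many rational nodes. An algorithm receives the list of nodes as its input. Let
$$\|P-P'\|=\max_{d,z}\sup_y\big|(P-P')(Y\le y,D=d,Z=z)\big|.$$
All formulas are in conjunctive normal form.

**Theorem 3.1.** *Fix one of Cases (i)–(iii), rationals $0<\beta_1<\dots<\beta_r<1$, and a rational $\varepsilon\in(0,\frac12)$. There is a polynomial-time algorithm that maps formulas $\Psi_1,\dots,\Psi_r$ to a histogram $P$ and numbers*
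$$\theta_k=\theta_0+\omega\beta_k,\qquad 1-\varepsilon\le\omega\le1,\quad 0\le\theta_0\le1-\omega,$$
*such that the following hold for every $y\in[\varepsilon,1-\varepsilon]$.*

*(a) $\Theta(y;P)=\{\theta_k:\Psi_k\text{ is satisfiable}\}$. This remains true if the model is enlarged to all structures satisfying Assumption Z and Condition $S_1$.*

*(b) $F^{LB}(y)\le\theta_1$ and $F^{UB}(y)\ge\theta_r$.*

*(c) In Cases (i) and (ii), if some $\Psi_k$ is satisfiable, then every $S$ in the model satisfies*
$$\operatorname{dist}\big(\theta_S(y),\Theta(y;P)\big)\le K\,\|P_S-P\|,$$
*where $K$ is a fixed polynomial in the total length of the formulas.*

*Proof.* See Appendix A.4. ∎

Note that $|\theta_k-\beta_k|\le\varepsilon$. Take $\beta_1$ near zero, $\beta_r$ near one, and exactly one satisfiable formula. Then the parameter is point identified while the SILP interval covers almost all of $[0,1]$. The next result says that no efficient method closes this gap.

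**Corollary 3.1.** *Suppose P ≠ NP. Fix one of Cases (i)–(iii), $\epsilon\in(0,\frac12)$ and $\tau\in(0,1)$. No polynomial-time algorithm on histograms does any of the following.*

*(a) Decide whether the input is generated by some structure in the model.*

*(b) Approximate $\theta(\frac12)$ within $\frac12-\epsilon$ on every input at which it is point identified.*

*(c) Return a number within $\frac12-\epsilon$ of the identified set for the $\tau$-quantile treatment effect on the treated, whenever that set is nonempty and has diameter at most $\epsilon$. The same holds for the average effect on the treated.*

*Proof.* See Appendix A.5. ∎

**Remark 3.1.** The constant in (b) is optimal, since the answer $\frac12$ is always within $\frac12$ of the truth. Applying (b) to midpoints shows that every valid polynomial-time bound has width above $1-2\epsilon$ at some point-identified input. In this worst-case sense, the HX bounds cannot be improved efficiently.

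**Remark 3.2.** The first stage does not vanish as the formulas grow. In Case (i), the two propensity scores in Theorem 3.1 differ by at least $\varepsilon/10$. In the other cases all type shares are fixed in advance.

### 3.2 Construction of the Distributions

The never-takers' unknown distribution function $N$ will rise by one unit across each of many blocks of outcome values. Within a block it can rise early or late, which stores one bit. By Lemma 2.1, the types' untreated distribution functions at any $y$ form a point in the convex hull of the curve traced by their treated distribution functions. We assign each clause a line on the boundary of this hull. The curve reaches that line in a given block only if the block's bit has the required value.

**Switches.** We may assume that the formulas use disjoint variables, that each has at least one clause, and that no clause is empty. Create one *switch* for each literal, and two switches $o_k,\bar o_k$ for each $k\le r$. Each switch is active or inactive. There are two kinds of *requirements*.

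- A *demand* is a set that must contain an active switch. The demands are $C_0=\{o_1,\dots,o_r\}$ and, for each clause of each $\Psi_k$, its literals together with $\bar o_k$. Number them $C_0,\dots,C_{J_+}$.
- A *conflict* is a pair that must contain an inactive switch. The conflicts are all pairs of complementary literals, all $\{o_k,\bar o_k\}$, and all $\{o_k,o_l\}$ with $k\neq l$. Number them $C_{J_++1},\dots,C_{J-2}$.

An assignment meeting all requirements activates exactly one $o_k$. Such an assignment with $o_k$ active exists if and only if $\Psi_k$ is satisfiable.

**Blocks and slots.** Let $R$ be the number of switches other than the $o_k$. Let $b$ be $R+1$ times the product of the numerators of the $\beta_k$. Each $b/\beta_k$ is a multiple of $R+1$ exceeding $b$, and so exceeds $b+R$. Put $i_*=b/\beta_1+20$ and $B=i_*+4$.

The blocks are $i=0,\dots,B-1$. Switch $o_k$ occupies block $b/\beta_k$, and the other switches occupy blocks $b+1,\dots,b+R$. Each requirement also has a helper block and a test block:

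| Requirement | Helper block | Test block |
|---|---|---|
| $C_0$ | $0$ | $b$ |
| other demands | $i_*+2$ | $i_*$ |
| conflicts | $i_*+3$ | $i_*+1$ |

The test block always lies strictly between the helper block and the blocks of the requirement's members.

Each block has $J$ *slots*. We identify slot $(i,j)$, $0\le j<J$, with the integer $x=iJ+j+1$, and call $j$ its *level*. There are $X=BJ$ slots, a number polynomial in the input size. Slot $(i,j)$ is a *peak* if $i$ is the helper block of $C_j$ or the block of a member of $C_j$. It is the *test slot* of $C_j$ if $i$ is the test block. The slot $x_*=(i_*,0)$ is the *anchor*. Define
$$\nu_{(i,j)}=\begin{cases}i&\text{if }J_+<j\le J-2,\\ i+1&\text{otherwise,}\end{cases}$$
and
$$\sigma=\frac1{2X^2},\qquad \mu=2\sigma(2J_++1),\qquad \kappa=\frac{\sigma}{16X},\qquad H=\frac{26X}{\varepsilon}.$$

**Treated outcomes.** Let $f$ be the following continuous function with slopes $\pm1$. It starts at $f(0)=0$ and rises to $3$. Then, for $x=1,\dots,X$ in turn, it

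1. falls by $6$;
2. rises to $2+\sigma x^2$;
3. falls by $6$, reaching $-4+\sigma x^2$ at a time $v_x$;
4. rises until a time $u_x$, where $f(u_x)=4-\sigma j^2$ if $x$ is a peak of level $j$, $f(u_x)=4-\sigma/2$ if $x=x_*$, and $f(u_x)=3$ otherwise.

It ends at $T=u_X=24X+3$. Put
$$p(t)=\frac{t-f(t)}2,\qquad q(t)=\frac{t+f(t)}4,\qquad\text{so that } f=2q-p .$$
Both functions are nondecreasing, and on each linear piece of $f$ one of them is constant. Also $p=12x$ on $[v_x,u_x]$.

Let $s(t)$ equal the level of slot $x$ when $|p(t)-12x|\le3$, equal $0$ when $p(t)\le3$, and be linear in $p(t)$ in between. Let $\chi$ rise linearly from $0$ to $1$ during move 2 for slot $(b,1)$, and be constant before and after. Define
$$g=p+\mu s,\qquad a=g+H\chi .$$
Since $\mu J\le1$, the function $g$ is nondecreasing and 2-Lipschitz, with $g(T)\le13X$. Up to scale, $a$ will be the always-takers' distribution function. For a nondecreasing $N:[0,T]\to[0,B]$, write
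$$\Gamma(t)=\big(p(t),q(t),g(t),N(t)\big).$$

**Test points.** For a slot $x=(i,j)$ with $j\le J-2$, let
$$\Gamma^x=\big(12x,\ 6x+2-\sigma j^2/2,\ 12x+\mu j,\ \nu_x\big).$$
If $x$ is a peak and $N(u_x)=\nu_x$, then $\Gamma(u_x)=\Gamma^x$. For fixed $j$, $\Gamma^{(i,j)}$ is affine in $i$. The *test points* in $\mathbb R^4$ are of three kinds:

- the *requirement point* $\Gamma^x$ at the test slot $x$ of each $C_j$, called the *target* when $j=0$;
- the *pin* $(p(v_x),q(v_x),g(v_x),\nu_x)$, when $x$ is the last slot of a block or the test slot of some $C_j$ with $j\ge1$;
- the *anchor point* $(p(u_x),q(u_x),g(u_x),\nu_x)$ at $x=x_*$.

List them by slot, with a pin before the requirement point of the same slot. The list is nondecreasing in every coordinate. For the second coordinate this follows from $q=(p+f)/2$ and $|f|\le4$. For the fourth it holds because demands and conflicts have different test blocks. All test points lie between $0$ and $(p(T),q(T),g(T),B)$.

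**Lemma 3.1.** *Suppose $\Psi_k$ is satisfiable. There is a continuous nondecreasing $N$, with $N=0$ on $[0,3]$ and $N(T)=B$, such that each test point equals $\int\Gamma\,d\lambda$ for a probability measure $\lambda$ on $[0,T]$. These measures satisfy $\int\chi\,d\lambda=0$ before the target, $\int\chi\,d\lambda=\beta_k$ at the target, and $\int\chi\,d\lambda=1$ after it.*

*Proof.* See Appendix A.2. ∎

The converse uses only what a binary instrument reveals, and it tolerates errors. From here on, $O(\delta)$ denotes a quantity bounded in absolute value by $CX^C\delta$, where $C$ depends only on $\varepsilon$ and the $\beta_k$. We call $\delta\geq0$ *small* if $CX^C\delta\le1$ for a sufficiently large such $C$.

**Lemma 3.2.** *Let $N:[0,T]\to[0,B]$ be nondecreasing and let $\delta$ be small. Suppose each test point has a probability measure on $[0,T]$ under which the means of $p+\kappa N$ and $q+\kappa N$ are within $\delta$ of their values at that test point. Let $\lambda^j$ be the measure of the requirement point of $C_j$. For $j\ge1$, let $\tilde\lambda^j$ be the measure of the pin in the same slot $x$, and suppose that*
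$$\int(a+p)\,d\lambda^j\ge\int(a+p)\,d\tilde\lambda^j-\delta\tag{3.1}$$
*or*
$$\int(g+p)\,d\lambda^j\ge(g+p)(v_x)-\delta.\tag{3.2}$$
*Then there is a $k$ with $\Psi_k$ satisfiable such that*
$$\int\Gamma\,d\lambda^0=\Gamma^{(b,0)}+O(\delta),\qquad\int\chi\,d\lambda^0=\beta_k+O(\delta).$$

*Proof.* See Appendix A.3. ∎

## 4 Asymptotic Limits of Estimation and Inference

We now suppose that the researcher has $n$ independent observations. Let $\mathcal S$ be the model of Case (i) or Case (ii), and write $\theta_S=\theta_S(\frac12)$. Define
$$\mathcal P(K)=\big\{P_S:\ S\in\mathcal S,\ \ |\theta_{S'}-\theta_S|\le K\|P_{S'}-P_S\|\ \text{ for all }S'\in\mathcal S\big\}.$$
On this class the model is correctly specified and the parameter, written $\theta(P)$, is point identified. The constant $K$ measures the strength of identification.

A *polynomial-time procedure* is a possibly randomized algorithm that reads binary digits of the observations and runs in time polynomial in $n$. A confidence interval $C_n$ is *honest* at level $1-\alpha$ if it covers $\theta_S$ with probability at least $1-\alpha$ for every $S\in\mathcal S$ and every $n$.

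**Theorem 4.1.** *Consider Case (i) or (ii). Fix $\gamma\in(0,\frac12)$ and $\alpha\in(0,1)$, and let $\mathcal P_n=\mathcal P(n^\gamma)$.*

*(a) There are an estimator $\hat\theta_n^*$ and an honest interval $C_n^*$ such that*
$$\sup_{P\in\mathcal P_n}E_P|\hat\theta^*_n-\theta(P)|\le7n^{\gamma-1/2},\qquad\sup_{P\in\mathcal P_n}E_P|C_n^*|\le c_\alpha n^{\gamma-1/2},$$
*where $|C_n^*|$ is the length and $c_\alpha$ depends only on $\alpha$.*

*(b) Unless NP ⊆ BPP, every polynomial-time estimator $\hat\theta_n$ and every honest polynomial-time interval $C_n$ satisfy*
$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}E_P|\hat\theta_n-\theta(P)|\ge\frac12,\qquad\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}E_P|C_n|\ge1-\alpha .$$

*Proof.* See Appendix A.6. ∎

The hypothesis in (b) says that satisfiability has no randomized polynomial-time algorithm with bounded error. Both constants in (b) are attained without data: use the estimate $\frac12$, and report $[0,1]$ with probability $1-\alpha$ and a single point otherwise.

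## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

Clearly (2.1) implies Condition $S_1$. Conversely, let $F_w(t)=E[w(\eta)\mathbf 1(Y_1\le t)]$. These functions form a subspace of $C[0,1]$, and $\max F_w\ge F_w(0)=0$. Condition $S_1$ gives
$$E[w(\eta)\mathbf 1(Y_0\le y)]\le\max F_w .$$
Applying this to $\pm w$ shows that the left side is a well-defined linear functional of $F_w$. By the Hahn–Banach theorem it extends to a linear functional on $C[0,1]$ dominated by the maximum. Such a functional is positive and maps $1$ to $1$, so it is integration against a probability measure. For (2.2), take $w=\sum_\ell\Pr(Z=z_\ell)D_\ell/\Pr(D=1)$. ∎

### A.2 Proof of Lemma 3.1

Choose an assignment that meets all requirements and activates $o_k$. Give each switch's block the status of the switch. Declare blocks $0$, $i_*$ and $i_*+2$ active, and all remaining blocks inactive.

On $[v_{(i,0)},u_{(i,J-2)}]$ set $N=i+1$ if block $i$ is active, and $N=i$ otherwise. Set $N(v_{(i,J-1)})=i+1$, $N=0$ on $[0,3]$, and $N(T)=B$. Interpolate linearly. The resulting $N$ is continuous and nondecreasing.

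Each pin equals $\Gamma(v_x)$ and the anchor point equals $\Gamma(u_{x_*})$, so point masses serve for them. For a requirement $C_j$, choose an active member if it is a demand and an inactive member if it is a conflict. At the level-$j$ peaks of this member and of the helper, $\Gamma(u_x)=\Gamma^x$. Since $\Gamma^{(i,j)}$ is affine in $i$, the requirement point is a mixture of these two points. For $C_0$ the weight on $o_k$ is $b/(b/\beta_k)=\beta_k$.

Finally, $\chi=0$ at the locations used in blocks before $b$, and $\chi=1$ at all other locations used. This gives the stated values of $\int\chi\,d\lambda$. ∎

### A.3 Proof of Lemma 3.2

**Step 0: separating functions.** Put $\kappa'=\kappa/(1+\kappa/(12J))$ and
$$e=\kappa'\Big(N-\frac p{12J}\Big),\qquad e_j=\kappa'\Big(\nu_x-\frac xJ\Big)\quad\text{for }x=(i,j).$$
The number $e_j$ does not depend on $i$. We have
$$p+e=\frac{\kappa'}{\kappa}(p+\kappa N),\qquad f+e=2(q+\kappa N)-2(p+\kappa N)+(p+e).$$
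So $p+e$ and $f+e$ are linear in the two quantities whose means are controlled.

For a pin in slot $x$ of level $j$, for each requirement $C_j$, and for the anchor, define respectively
$$\begin{aligned}
\Pi_x&=\Big[f+4-\sigma\big(\tfrac p{12}\big)^2+\sigma\big(\tfrac p{12}-x\big)^2\Big]+\Big(1-\frac{\sigma x}6\Big)(e-e_j),\\
\Lambda_j&=\big[4-f-\sigma s^2+\sigma(s-j)^2\big]+c_j(e_j-e),\qquad c_j=1-\frac{2j}{2J_++1},\\
\Xi&=\Big[4-\frac\sigma2-f-\frac{\sigma(p-12x_*)}{192J}\Big]+\Big(1+\frac\sigma{192J}\Big)(e_0-e).
\end{aligned}$$
Here $c_j>0$ for demands, $c_j<0$ for conflicts, and $1/(2J)\le|c_j|\le J$. Expanding the squares and using $\mu s=g-p$ gives
$$\begin{aligned}
\Pi_x&=\text{const}+(f+e)-\frac{\sigma x}6(p+e),\\
\Lambda_j&=\text{const}-(f+e)-\frac j{2J_++1}\big[(g+p)-2(p+e)\big],\\
\Xi&=\text{const}-(f+e)-\frac\sigma{192J}(p+e).
\end{aligned}\tag{A.1}$$
Viewed as an affine function of $\Gamma$, each vanishes at its own test point. Hence $\Pi_x$, $\Xi$ and $\Lambda_0$ have mean $O(\delta)$ under the corresponding measures.

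Write $V_x=[v_x-1,v_x+1]$ and $U_x=[u_x-1,u_x+1]$. We claim that
$$\begin{aligned}
\Pi_x(t)&\ge\tfrac12|t-v_x|+(1-\tfrac{\sigma x}6)\kappa'\,(N(t)-\nu_x)&&\text{on }V_x,\\
\Lambda_j(t)&\ge\tfrac12|t-u_x|+c_j\kappa'\,(\nu_x-N(t))&&\text{on }U_x,\text{ for each peak }x\text{ of level }j,\\
\Xi(t)&\ge(1+\tfrac\sigma{192J})\kappa'\,(\nu_{x_*}-N(t))&&\text{on }U_{x_*},
\end{aligned}\tag{A.2}$$
and that each function is at least $\sigma/8$ outside the sets listed for it.

To verify the claim, first consider the square brackets in the definitions.

- *For $\Pi_x$.* On $V_{x'}$ we have $f+4=\sigma x'^2+|t-v_{x'}|$ and $x'-\frac1{12}\le\frac p{12}\le x'$. The bracket is thus at least $|t-v_x|$ if $x'=x$, and at least $\sigma/2$ if $x'\ne x$. Outside all $V_{x'}$ we have $f\ge-3$, so it is at least $1/2$.
- *For $\Lambda_j$.* On $U_{x'}$, for a peak $x'$ of level $j'$, the bracket equals $|t-u_{x'}|+\sigma(j'-j)^2$. On $U_{x_*}$ it is at least $\sigma/2$. Elsewhere $f\le3$, so it is at least $1/2$.
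- *For $\Xi$.* On $U_{x_*}$ the bracket is at least $\frac12|t-u_{x_*}|$. Near an earlier peak, $f\le4$ and $12x_*-p\ge192J$. Near a later peak, $f\le4-\sigma$ and $p-12x_*\le48J$. Elsewhere $f\le3$ and $p-12x_*\le48J$. In these last three situations it is at least $\sigma/4$.

Next, $|e-e_j|\le2\kappa B$, so the term outside each bracket is at most $2\kappa BJ=\sigma/8$ in absolute value. On $V_x$ or $U_x$, with $x$ of level $j$,
$$e-e_j=\kappa'(N-\nu_x)-\kappa'\,\frac{p-12x}{12J}.$$
Even after multiplication by $J$, the last term is at most half the distance to the center of the interval. This proves the claim.

**Step 1: ceilings and a floor for $N$.** Let $x$ be the last slot of block $i$. Since $\Pi_x$ has mean $O(\delta)$, it is at most $O(\delta)$ at some $t$. As $\delta$ is small, $t\in V_x$, and (A.2) gives $N(t)\le i+1+O(\delta)$. By monotonicity,
$$N\le i+1+O(\delta)\quad\text{on }U_{x'}\text{ for every peak }x'\text{ in block }i.\tag{A.3}$$
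The same argument with $\Xi$ gives
$$N(t)\ge i_*+1-O(\delta)\quad\text{for }t\ge u_{x_*}+1.\tag{A.4}$$

**Step 2: the unobserved coordinate.** Let $x$ be the test slot of $C_j$, $j\ge1$. Then $\nu_x=i_*+1$, and $V_x$ lies after $u_{x_*}+1$. By (A.2) and (A.4),
$$\Pi_x(t)\ge\min\{\tfrac12|t-v_x|,\sigma/8\}-O(\delta)\quad\text{for all }t.$$
Hence $\int|t-v_x|\,d\tilde\lambda^j=O(\delta)$. The function $a+p$ is $(H+3)$-Lipschitz and $\chi(v_x)=1$, so
$$\int(a+p)\,d\tilde\lambda^j=(g+p)(v_x)+H+O(\delta).$$
Since $g\ge a-H$, either (3.1) or (3.2) yields $\int(g+p)\,d\lambda^j\ge(g+p)(v_x)-O(\delta)$. The number $(g+p)(v_x)$ is also the value of $g+p$ at $\Gamma^x$, and $g+p$ has a negative coefficient in (A.1). Together with Step 0, this shows that
$$\int\Lambda_j\,d\lambda^j\le O(\delta)\quad\text{for every requirement }C_j.\tag{A.5}$$

**Step 3: demands.** Call block $i$, and any switch in it, active if $N(u_{(i,J_+)}+1)>i+\frac12$. Fix a demand $C_j$. Below, $x$ ranges over the peaks of level $j$, $i(x)$ is the block of $x$, and $\pi_x=\lambda^j(U_x)$.

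By (A.3), $\nu_x-N\ge|\nu_x-N|-O(\delta)$ on $U_x$. Therefore (A.2) and (A.5) give
$$1-\sum_x\pi_x=O(\delta),\qquad\sum_x\int_{U_x}\big(|t-u_x|+|N-\nu_x|\big)\,d\lambda^j=O(\delta).$$
It follows that
$$\int\Gamma\,d\lambda^j=\sum_x\pi_x\Gamma^x+O(\delta),\qquad \pi_x\big(\nu_x-N(u_x+1)\big)\le O(\delta).\tag{A.6}$$
The value of $p+\kappa N$ at $\Gamma^{(i,j)}$ is affine in $i$ with slope $12J+\kappa$. Its mean under $\lambda^j$ is controlled by hypothesis, so
$$\sum_x\pi_x\,i(x)=(\text{test block of }C_j)+O(\delta).\tag{A.7}$$

Suppose $j\ge1$. The helper lies two blocks after the test block, and the members lie between $1$ and $B$ blocks before it. By (A.7), the helper has weight at least $1/4$ and some member has weight at least $1/(4B^2)$. By (A.6), that member is active, so $C_j$ is met.

Applying (A.6) to the helper of $C_1$ also gives
$$N\ge i_*+3-O(\delta)\quad\text{on }U_x\text{ for every peak }x\text{ in block }i_*+3.\tag{A.8}$$

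**Step 4: conflicts.** Suppose both members of a conflict $C_j$ are active. On $U_x$ for their level-$j$ peaks, $N-\nu_x\ge\frac12$, so $\Lambda_j\ge|c_j|\kappa'/2$. On $U_{x'}$ for the helper's level-$j$ peak $x'$, (A.8) gives $\Lambda_j\ge-O(\delta)$. Elsewhere $\Lambda_j\ge\sigma/8$.

By (A.5), $\lambda^j(U_{x'})=1-O(\delta)$. The mean of $p+\kappa N$ under $\lambda^j$ is then at least $12x'-O(\delta)$. Its value at the requirement point, two blocks earlier, is at most $12x'-24J+1$. This contradicts the hypothesis for small $\delta$. So every conflict is met.

**Step 5: the target.** Take $j=0$ in Step 3. By (A.6), each inactive $o_k$ has weight $O(\delta)$. By Step 4, at most one $o_k$ is active. The helper is in block $0$, so (A.7) forces exactly one $o_k$ to be active, with weight $\beta_k+O(\delta)$.

All requirements are now met, so $\Psi_k$ is satisfiable. The formula for $\int\Gamma\,d\lambda^0$ follows from (A.6). The formula for $\int\chi\,d\lambda^0$ holds because $\chi=0$ near the helper's peak and $\chi=1$ near the peak of $o_k$. ∎

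### A.4 Proof of Theorem 3.1

In every case $Z$ is uniformly distributed. We measure $Y_1$ on the scale $t$ of Section 3.2; an affine change of units maps it to $[0,1]$. All nodes below are rational and computable in polynomial time.

For Cases (i) and (ii), let $(p^0,q^0,g^0,N^0)(y)$, $y\in[0,1]$, be a continuous piecewise linear path that starts at $0$, visits the test points in order, and ends at $(p(T),q(T),g(T),B)$. It rests at the target for $y\in[\varepsilon,1-\varepsilon]$, and its other nodes are equally spaced on each side of that interval. Each coordinate is nondecreasing.

**Case (i).** Let $W=a(T)+p(T)+q(T)+\kappa B$. Define $P$ by
$$\begin{aligned}
W\Pr(Y\le t,D=1|z_1)&=(a+q)(t),&\quad W\Pr(Y\le y,D=0|z_1)&=(p^0+\kappa N^0)(y),\\
W\Pr(Y\le t,D=1|z_2)&=(a+p)(t),& W\Pr(Y\le y,D=0|z_2)&=(q^0+\kappa N^0)(y).
\end{aligned}$$
Since $W\le42X/\varepsilon$, the propensity scores differ by $(6X-\frac32)/W\ge\varepsilon/10$.

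The function $F_{Y|D}(\cdot|1)$ is proportional to $H\chi+g+(p+q)/2$, and $g+(p+q)/2\le23X$. Hence
$$F_{Y|D}(\cdot|1)=\omega\chi+(1-\omega)F,\qquad\omega\ge1-\varepsilon,\tag{A.9}$$
where $F$ is a mixture of the distribution functions $\bar p=p/p(T)$, $\bar q=q/q(T)$ and $\bar g=g/g(T)$. Let $\theta_0$ be $1-\omega$ times the value of this linear combination at the target.

*Attainment.* Suppose $\Psi_k$ is satisfiable, and take $N$ and the measures from Lemma 3.1. Let always-takers, compliers, defiers and never-takers have $Y_1$ sub-distribution functions
$$a/W,\qquad p/W,\qquad q/W,\qquad\kappa N/W.$$
Define $\lambda_y$ by interpolating the measures linearly at the nodes of the path, with point masses at $0$ and $T$ for $y=0$ and $y=1$. Define each type's $Y_0$ sub-distribution function by integrating its $Y_1$ function against $\lambda_y$.

For the last three types this gives $p^0/W$, $q^0/W$ and $\kappa N^0/W$. For always-takers it gives $(g^0(y)+H\int\chi\,d\lambda_y)/W$, which is continuous and nondecreasing by Lemma 3.1. Let $Y_0$ and $Y_1$ be independent given the type, and let $Z$ be independent of all three. This structure generates $P$ and satisfies (2.1). By (2.2) and (A.9), $\theta_S(y)=\theta_k$ on $[\varepsilon,1-\varepsilon]$.

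*Necessity and stability.* Let $S$ satisfy Assumption Z and Condition $S_1$, and suppose $\rho=\|P_S-P\|$ is small. Write $M_w(t)=W\,E[w(\eta)\mathbf 1(Y_1\le t)]$. Uniformly in $t$,
$$M_{D_1}=a+q+O(\rho),\qquad M_{D_2}=a+p+O(\rho).$$
Define $\tilde N=(M_{1-D_1}-p)/\kappa$. Then
$$M_{1-D_1}=p+\kappa\tilde N,\qquad M_{1-D_2}=q+\kappa\tilde N+O(\rho).$$
Both left sides are nondecreasing. On each of the $4X+1$ linear pieces of $f$, either $p$ or $q$ is constant. Thus $\tilde N$ falls by at most $O(\rho)$ between any two points of a piece, and hence between any two points of $[0,T]$. Also $\tilde N(0)=0$ and $\tilde N(T)=B+O(\rho)$. The nondecreasing function
$$N(t)=\min\Big\{B,\ \max_{t'\le t}\tilde N(t')\Big\}$$
is therefore within $O(\rho)$ of $\tilde N$.

Assign to each test point the measure $\lambda_y$ of Lemma 2.1 at its node, using any given $y\in[\varepsilon,1-\varepsilon]$ for the target. Equation (2.1) with $w=1-D_1$ and $w=1-D_2$ gives the two mean conditions of Lemma 3.2, with $\delta=O(\rho)$. With $w=D_2$ it gives (3.1), because $E[D_2\mathbf 1(Y_0\le y)]$ is nondecreasing in $y$.

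Lemma 3.2, (2.2) and (A.9) now yield $\theta_S(y)=\theta_k+O(\rho)$ for some $k$ with $\Psi_k$ satisfiable. Taking $\rho=0$ completes (a). Part (c) follows for small $\rho$. For other $\rho$ it holds after enlarging $K$, since the distance is at most one.

*The SILP.* Fix any $k$, whether or not $\Psi_k$ is satisfiable. Put mass $1-\beta_k$ at $u_{(0,0)}$ and mass $\beta_k$ at $u_{(b/\beta_k,0)}$. This measure gives $p$, $q$ and $g$ their target values, and gives $\chi$ the mean $\beta_k$. It satisfies the premise of (2.3), so $F^{LB}(y)\le\theta_k\le F^{UB}(y)$. This proves (b).

**Case (ii).** Use always-takers, two successive complier groups and never-takers, with shares $1-\frac\varepsilon2$, $\frac\varepsilon4$, $\frac\varepsilon8$ and $\frac\varepsilon8$. The first three have $Y_1$ distribution functions $a/a(T)$, $\bar p$ and $\bar q$. The last three have $Y_0$ distribution functions $p^0/p(T)$, $q^0/q(T)$ and $N^0/B$. These choices determine $P$. Formula (A.9) holds because
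$$\omega\ge\Big(1-\frac\varepsilon2\Big)\frac H{H+13X}\ge1-\varepsilon .$$
Attainment and (b) follow exactly as in Case (i).

For necessity and stability, let $S$ satisfy Assumption Z and Condition $S_1$, with $\rho$ small. We do not assume M. Put $N(t)=B\Pr(Y_1\le t|D_3=0)$, which is nondecreasing. Equation (2.1) with the weights $D_2-D_1$, $D_3-D_2$ and $1-D_3$ shows that $p$, $q$ and $N$ have means $p^0(y)$, $q^0(y)$ and $N^0(y)$ under $\lambda_y$, up to $O(\rho)$. The weight $D_1$ shows that $\int a\,d\lambda_y$ is within $O(\rho)$ of a nondecreasing function of $y$. So (3.1) holds, and Lemma 3.2 gives (a) and (c).

**Case (iii).** Use the construction of Section 3.2 with $\varepsilon'=\varepsilon/2$ in place of $\varepsilon$. Let $Y_1$ range over $[-1,T+1]$, and extend the functions on $[0,T]$ by constants. Let $F_-$ and $F_+$ be the uniform distribution functions on $[-1,0]$ and $[T,T+1]$.

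Always-takers have share $1-\varepsilon'/2$ and $Y_1$ distribution function $a/a(T)$. Five successive complier groups have $Y_1$ distribution functions $\bar p,\bar q,\bar g,F_-,F_+$. Each complier group, and the never-takers, has share $\varepsilon'/12$.

Add the point $(0,\frac32,0,0)$ at the start of the list of test points. In Lemma 3.1 it equals $\Gamma(3)$. Give the target the weight $1-\varepsilon'$, and divide $\varepsilon'$ equally among the other points. Let $w_m$ be the weight of the $m$th point and let $b_m=\sum_{m'<m}w_{m'}$.

The observed $Y_0$ distribution functions are piecewise linear and start at zero. The $m$th test point contributes two consecutive nodes.

- At its *main node*, the groups $F_-$ and $F_+$ take the values $b_{m+1}$ and $b_m$. The groups $\bar p,\bar q,\bar g$ and the never-takers take the value $b_m$ plus $w_m$ times the corresponding coordinate of the test point, normalized by $p(T),q(T),g(T)$ and $B$ respectively.
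- At the following node, all six functions equal $b_{m+1}$.

The functions rest at the target's main node on $[\varepsilon,1-\varepsilon]$. This determines $P$.

*Attainment.* Suppose $\Psi_k$ is satisfiable. Give never-takers the $Y_1$ distribution function $N/B$ from Lemma 3.1, and let $\lambda^{(m)}$ be the measure for the $m$th test point. Writing $[t]$ for a point mass, let $\lambda_y$ start at $[-1]$ and interpolate linearly through
$$(1-b_{m+1})[-1]+w_m\lambda^{(m)}+b_m[T+1]\quad\text{and then}\quad(1-b_{m+1})[-1]+b_{m+1}[T+1]$$
for successive $m$. Mass only moves to the right. Hence, for $t>-1$,
$$\Pr(Y_0\le y\mid Y_1=t,\eta)=\lambda_y\big(\{t':t'\ge t\}\big)$$
defines a continuous distribution function in $y$ that is nonincreasing in $t$. The resulting structure satisfies Assumptions Z, M and I, and it generates $P$.

At the target's index $m$, we have $\int\chi\,d\lambda_y=b_m+(1-\varepsilon')\beta_k$ with $0\le b_m\le\varepsilon'$. Formula (A.9) holds with a weight of at least $1-\varepsilon'$ on $\chi$, and with $F$ a mixture of the five complier functions. So $\theta_S(y)=\theta_k$ has the form stated in the theorem. Part (b) follows from (2.3) on replacing $\lambda^{(m)}$ by the two-point measure used in Case (i).

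*Necessity.* Let $S$ satisfy Assumption Z and Condition $S_1$, with $P_S=P$. Put $\bar N(t)=\Pr(Y_1\le t|D_6=0)$. By (2.1), $\lambda_y$ integrates the five complier functions and $\bar N$ to their prescribed $Y_0$ values.

At the first main node, $\bar N$ has mean zero and $\bar q$ has positive mean. Since $\bar N\ge\bar N(0)\bar q$, we get $\bar N(0)=0$. At the last main node, which belongs to the pin of slot $X$, the function $1-\bar N$ has mean zero and $1-\bar q$ has positive mean. Since $1-\bar N\ge(1-\bar N(T))(1-\bar q)$, we get $\bar N(T)=1$.

Let $t^\circ$ be the point of $[0,T]$ nearest to $t$. Every $G\in\{\bar p,\bar q,\bar g,\chi,\bar N\}$ now satisfies
$$G(t)=F_+(t)+\big(F_-(t)-F_+(t)\big)G(t^\circ).$$
At the $m$th main node, push the measure $w_m^{-1}(F_--F_+)\,d\lambda_y$ forward by $t\mapsto t^\circ$. The result is a probability measure on $[0,T]$ under which $\Gamma$, with $N=B\bar N$, has mean exactly the $m$th test point.

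Lemma 3.2 applies with (3.2) and $\delta=0$. At the target it gives $\int\chi\,d\lambda_y=b_m+(1-\varepsilon')\beta_k$ for some $k$ with $\Psi_k$ satisfiable. Hence $\theta_S(y)=\theta_k$. ∎

### A.5 Proof of Corollary 3.1

Part (a) is Theorem 3.1(a) with $r=1$.

For (b), take $r=2$ and $(\beta_1,\beta_2)=(\varepsilon,1-\varepsilon)$, with $3\varepsilon<\min\{\epsilon,\tau,1-\tau\}$. Then $\theta_1\le2\varepsilon$ and $\theta_2\ge1-2\varepsilon$. If exactly one of $\Psi_1,\Psi_2$ is satisfiable, the parameter is point identified, and comparing the algorithm's answer with $\frac12$ tells us which one. On other inputs, stop the algorithm at its time bound and accept any answer.

This solves satisfiability. Given a formula $\Psi$ and a variable $\xi$, apply the comparison to $\Psi\wedge\xi$ and $\Psi\wedge\neg\xi$, and keep the formula it selects. If $\Psi$ is satisfiable, so is the formula kept: either both candidates are satisfiable, or the selection is correct. Repeat for every variable and check the resulting assignment.

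For (c), use the same instances. If only $\Psi_1$ is satisfiable, every compatible structure has $\theta_S(1-\varepsilon)\le2\varepsilon$. The $\tau$-quantile and the mean of $Y_0$ among the treated then lie in $[1-3\varepsilon,1]$. If only $\Psi_2$ is satisfiable, then $\theta_S(\varepsilon)\ge1-2\varepsilon$, and both lie in $[0,3\varepsilon]$. The quantile and mean of $Y_1$ among the treated can be computed from $P$ in polynomial time. An algorithm as in (c) would therefore distinguish the two situations, and the argument for (b) applies. ∎

### A.6 Proof of Theorem 4.1

**Part (a).** Let $\hat P_n$ be the empirical distribution. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds by $2e^{-2nu^2}$ the probability that an empirical distribution function deviates from the true one by $u$ or more in the supremum norm. Placing the $(D,Z)$ cells on disjoint intervals of the line gives
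$$\Pr(\|\hat P_n-P\|\ge2u)\le2e^{-2nu^2},\qquad E\|\hat P_n-P\|\le3/\sqrt n .$$

Choose $\hat S\in\mathcal S$ to minimize $\|P_S-\hat P_n\|$ up to $n^{-1/2}$, and put $\hat\theta_n^*=\theta_{\hat S}$. On $\mathcal P(K)$ its error is at most $K(2\|\hat P_n-P\|+n^{-1/2})$, which gives the first bound.

Let $r_n=\sqrt{2\log(2/\alpha)/n}$, and let $C_n^*$ be the closed convex hull of $\{\theta_S:S\in\mathcal S,\ \|P_S-\hat P_n\|<r_n\}$. It is honest, and on $\mathcal P(K)$ its length is at most $2K(r_n+\|\hat P_n-P\|)$. This gives the second bound. Both procedures can be made measurable by using a countable dense subset of $\{(P_S,\theta_S):S\in\mathcal S\}$.

**Part (b).** We may truncate estimates and intervals to $[0,1]$. A polynomial-time procedure reads only polynomially many digits. For a histogram $P$, these digits can be simulated in polynomial time with exponentially small total variation error. By repetition, we can therefore approximate $E_P\hat\theta_n$ or $E_P|C_n|$ to any fixed accuracy, with exponentially small failure probability.

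For the histograms of Theorem 3.1, choose $n$ polynomial in the input size with $n^\gamma\ge K$. By Theorem 3.1(c), $P\in\mathcal P_n$ whenever exactly one formula is satisfiable.

Suppose that, for some $c>0$, the worst-case risk of $\hat\theta_n$ on $\mathcal P_n$ is at most $\frac12-c$ for all large $n$. Use the two-formula instances of Appendix A.5 with $\varepsilon<c/4$. Then $E_P\hat\theta_n\le\frac12-\frac c2$ if only $\Psi_1$ is satisfiable, and $E_P\hat\theta_n\ge\frac12+\frac c2$ if only $\Psi_2$ is. Simulation distinguishes these cases. The self-reduction of Appendix A.5 then puts satisfiability in BPP.

Suppose instead that an honest $C_n$ has expected length at most $1-\alpha-c$ on $\mathcal P_n$ for all large $n$. Take $\beta_k=k/(r+1)$. Let $\Psi_1$ be trivially satisfiable, and let $\Psi_2,\dots,\Psi_r$ be copies of a given formula $\Psi$.

If $\Psi$ is unsatisfiable, then $P\in\mathcal P_n$, so $E_P|C_n|\le1-\alpha-c$. If $\Psi$ is satisfiable, honesty requires that each $\theta_k$ be covered with probability at least $1-\alpha$ under the same $P$. These points are at least $(1-\varepsilon)/(r+1)$ apart, so
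$$E_P|C_n|\ge\frac{(1-\varepsilon)\big((1-\alpha)r-1\big)}{r+1}.$$
This exceeds $1-\alpha-c/2$ for fixed $r$ large and $\varepsilon$ small. Simulation again decides satisfiability with bounded error, so NP ⊆ BPP. ∎
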